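# Constraint-coupled Optimization with Unknown Costs: The Optimal Number of Refits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constant factors, how many times the agents of a network must refit estimates of their unknown convex costs to solve a constraint-coupled problem. Each agent has an $n$-dimensional decision, a cost with values in $[0,1]$, and a black-box learner. Given a sampling law, the learner returns a function with mean absolute error at most $\delta$ under that law. No uniform accuracy is assumed. We consider one convex coupling constraint with Slater margin $1/M$ per agent, a target $\varepsilon\le 1/(Cn)$ for the average cost, and $\delta\le\varepsilon\,(n\ln(M/\varepsilon))^{-C}$, where $C$ is an absolute constant. For every network size, the optimal worst-case number of refits per agent is then of order

$$1+n\ln\frac{\sqrt n+\sqrt{\ln(1/\delta)}}{\sqrt n+\sqrt{\ln(\varepsilon/\delta)}},$$

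which is at most $1+\sqrt{n\ln(1/\varepsilon)}$. Consequently, convex costs from a known finite class can be optimized with $O(\sqrt{n\ln(1/\varepsilon)})$ batches of noisy samples, with batch size logarithmic in the size of the class. Computation and communication are not counted, and the algorithm is not computationally efficient.

**Index Terms:** Distributed Optimization, Regression Oracles, Constraint-Coupled Optimization, Oracle Complexity.

## I. Introduction

In many network control problems, agents take local decisions that draw on a shared resource [1]. When the costs are known, these constraint-coupled problems can be solved by exchanging prices and allocations [2]. Camisa, Benevento and Notarstefano [3] studied the case of unknown costs. Their agents call a black-box estimator at every iteration and optimize the returned surrogate. The analysis is asymptotic and assumes that the surrogates converge *uniformly* to the true costs.

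A regression method normally offers less: it is accurate *on average over the law of its training points*. The experiments in [3] point to the same regime, since their samples concentrate near the current solution. An average guarantee allows the surrogate to be wrong on a small region, which may contain the optimum. The agents must therefore move their samples and refit. We ask how many refits are necessary and sufficient.

We answer this question for the problem of [3], with one coupling constraint and costs normalized to $[0,1]$. Let $n$ be the local dimension, $1/M$ the Slater margin, and $\delta$ the learner's average error. Suppose that $\varepsilon\le1/(Cn)$ and that $\varepsilon/\delta$ exceeds a fixed power of $n\ln(M/\varepsilon)$. Theorem V.2 shows that the optimal number of refits per agent is of order

$$K=1+n\ln\frac{\sqrt n+\sqrt{\ln(1/\delta)}}{\sqrt n+\sqrt{\ln(\varepsilon/\delta)}}. \tag{1}$$

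No smoothness, Lipschitz bound or conditioning is needed, and the number of agents plays no role. Within this range, three regimes stand out.

- If $\delta=\varepsilon^{O(1)}$ and $\delta\ge e^{-n}$, then $K=\Theta(\sqrt{n\ln(1/\varepsilon)})$.
- If $n$ and $M$ are fixed, $\delta$ is as large as allowed, and $\varepsilon\to0$, then $K=\Theta(n\ln\ln(1/\varepsilon))$.
- A bounded number of refits requires $\delta\le\varepsilon^{\Omega(n)}$.

Reductions of decision problems to regression are well studied for bandits. With finitely many actions, doubly logarithmically many refits suffice [4]. The framework of [5] covers convex costs, using exploratory distributions from [6], [7], but updates its learner after every sample. Cutting-plane methods take order $n\ln(1/\varepsilon)$ sequential steps, and [8] extends them to separable problems. Simulated annealing [9], [10] uses only $O(\sqrt n\ln(n/\varepsilon))$ temperatures, but runs a long sequential random walk at each one. For Lipschitz costs on a ball with polynomially many parallel queries, [12] gives an upper bound of $\tilde O(n^{1/3}\varepsilon^{-2/3})$ rounds. It also improves the lower bound of [11] to $\tilde\Omega(\sqrt n)$. We know of no earlier tight bound for convex optimization with a regression oracle.

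Our algorithm takes its temperature comparison from annealing [9]. The new difficulty is that cooling magnifies the regions on which the learner was wrong. We overcome it by sampling from an ensemble of surrogates that agree with the data. The Prékopa–Leindler inequality shows that the error is then corrected at each refit and does not accumulate. The high-dimensional part of our lower bound is a multiscale version of the shielded Nemirovski function of [12].

Section II gives the model and Section III the algorithm. Section IV analyzes one refit, and Section V proves the main theorem. Section VI applies it to noisy samples. The hard instances are constructed in the Appendix.

## II. Problem Statement

### A. Distributed Constraint-coupled Optimization

A connected network of $N$ agents must solve

$$
\begin{aligned}
f^\star=\min_{x_1,\dots,x_N}\ &\frac1N\sum_{i=1}^N f_i(x_i)\\
\text{subj. to }\ &\sum_{i=1}^N g_i(x_i)\le b,\qquad x_i\in X_i .
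\end{aligned}\tag{2}
$$

Agent $i$ knows $X_i$, $g_i$ and $b\in\mathbb R$.

**Assumption II.1 (Convexity).** Each $X_i\subset\mathbb R^n$ is compact and convex, with nonempty interior. The functions $f_i,g_i:X_i\to[0,1]$ are continuous and convex.

**Assumption II.2 (Slater margin).** For a known $M\ge1$, there are $\bar x_i\in X_i$ with $\sum_i g_i(\bar x_i)\le b-N/M$.

Agents of smaller dimension can add dummy coordinates. An *$\varepsilon$-solution* is an exactly feasible point of (2) with cost at most $f^\star+\varepsilon$.

### B. Unknown Costs and Regression Oracles

**Assumption II.3 (Learners).** Given a probability law $\nu$ on $X_i$, the learner of agent $i$ returns a measurable function $\hat f$ such that
$$\int|\hat f-f_i|\,d\nu\le\delta .$$
The number $\delta>0$ is known.

One such call is a *refit*. The answer may be nonconvex and adversarially chosen. A root-mean-square error of $\delta$ implies the assumption. The sampling laws respect the local constraints but need not respect the coupling constraint.

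We count refits per agent. Operations on known functions, including communication, are taken to be exact and free.

Throughout, $C$ is a sufficiently large absolute constant, and we work in the range

$$0<\varepsilon\le\frac1{Cn},\qquad 0<\delta\le\frac{\varepsilon}{\big(n\ln(M/\varepsilon)\big)^{C}}. \tag{3}$$

We write
$$\ell=\ln(1/\varepsilon),\qquad L=\ln(\varepsilon/\delta),\qquad \Lambda=\ln(1/\delta)=L+\ell .$$

## III. Distributed Decomposition with Ensemble Annealing

We first describe one agent and omit its index. It maintains an inverse temperature $\beta$ and the set $\mathcal V$ of costs consistent with its data. Thus $\mathcal V$ consists of the continuous convex functions $h:X\to[0,1]$ satisfying $\int|h-\hat f|\,d\nu\le\delta$ for every past refit $(\nu,\hat f)$. The true cost $f$ always belongs to $\mathcal V$.

The agent's surrogate is $\bar f=\sup_{h\in\mathcal V}h$. It is convex and lower semicontinuous, dominates $f$, and can only decrease over time. The true and surrogate dual functions are

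$$q(\mu)=\min_X(f+\mu g),\qquad \bar q(\mu)=\min_X(\bar f+\mu g),\qquad \mu\ge0 .$$

The inverse temperature determines four parameters:

$$\tau=\frac{8n}{\beta},\qquad a=(\beta\delta)^{-1/54},\qquad J=\lceil a^{16}\rceil,\qquad \eta=\max\left\{\sqrt{\frac{\ln a}{n}},\ \frac{\ln a}{n}\right\}. \tag{4}$$

Here $\tau$ is the current accuracy, $a$ measures the spare precision of the learner, $J$ bounds the ensemble size, and $\eta$ is the cooling step.

For a price $\mu$ and $h\in\mathcal V$, define

$$U_h=\beta(h+\mu g),\qquad Z_h=\int_Xe^{-U_h},\qquad \pi_h=e^{-U_h}/Z_h .$$

The following procedure makes one refit for a finite set of prices $\Gamma$.

> **Procedure Refit$(\Gamma)$**
>
> 1. For each $\mu\in\Gamma$, start a list with any $h_1\in\mathcal V$. While some $h\in\mathcal V$ satisfies
> $$\int_X\Big(e^{-U_h}-\max_j e^{-U_{h_j}}\Big)_+>\frac{Z_{h_1}}{J},$$
> append it to the list.
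> 2. For each listed pair $(\mu,h_j)$, let $c_j$ be the centroid of
> $$S_j=\{x\in X:U_{h_j}(x)\le\min U_{h_j}+6n\}.$$
> With $\theta=1/(4n)$, let $\nu_j$ be the density on $X$ proportional to $z\mapsto\pi_{h_j}((1-\theta)z+\theta c_j)$.
> 3. Submit the uniform mixture $\nu$ of all these densities to the learner. Update $\mathcal V$ and replace $\beta$ by $e^\eta\beta$.

The network maintains an interval $I$ of relevant prices. To discretize it, an agent picks any $h\in\mathcal V$ and considers the convex function $\mu\mapsto\ln Z_h$. Its *knots* form a smallest subset of $I$, containing the endpoints, such that the piecewise linear interpolant exceeds this function by at most $1$.

Restoring the indices, put

$$\bar\tau=\frac1N\sum_i\tau_i,\qquad \bar Q(\mu)=\frac1N\Big(\sum_i\bar q_i(\mu)-\mu b\Big).$$

> **Algorithm 1**
>
> **Initialization:** $I=[0,M]$ and $\beta_i=1/6$ for all $i$.
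>
> **While** $\bar\tau>\varepsilon$:
>
> 1. Replace $I$ by $[\mu_-,\mu_+]=\{\mu\in I:\bar Q(\mu)\ge\max_I\bar Q-\bar\tau\}$.
> 2. Each agent computes
> $$d_i=\bar q_i\Big(\frac{\mu_-+\mu_+}2\Big)-\frac{\bar q_i(\mu_-)+\bar q_i(\mu_+)}2 .$$
> 3. Each agent with $\tau_i>\varepsilon/4$ and $d_i\le2\tau_i$ runs Refit on its knots of $I$.
>
> **Output:** an optimal solution of (2) with the known costs $\bar f_i$ in place of $f_i$.

Inside the loop, the network only needs averages of scalars and a one-dimensional search on $\bar Q$. Samples and fitted functions remain local. An agent with large $d_i$ responds very differently to the prices still under consideration, so it waits for the interval to shrink. Step 1 of Refit searches over all consistent convex functions, and we make no claim of computational efficiency.

## IV. Algorithm Analysis: Preliminary Results

This section concerns one agent. We call $a$ *large* if $a\ge(2n)^{C_0}$, where the absolute constant $C_0$ makes the elementary estimates below valid. The constant $C$ in (3) is chosen after $C_0$.

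### A. Review of Log-concave Densities

We use the Prékopa–Leindler inequality [13]. If $0<\lambda<1$ and nonnegative measurable functions satisfy $H((1-\lambda)x+\lambda y)\ge F(x)^{1-\lambda}G(y)^\lambda$ for all $x,y$, then
$$\int H\ge\Big(\int F\Big)^{1-\lambda}\Big(\int G\Big)^\lambda .$$

**Lemma IV.1.** Let $U$ be continuous and convex on $X$, and let $\pi\propto e^{-U}$ be a probability density on $X$.

1. $\pi(U>\min U+u)\le2^ne^{-u/2}$. In particular, $\pi(U\le\min U+6n)\ge0.9$.
2. If $D$ is symmetric and convex and $\pi(c+D)\ge2/3$, then $\pi(c+tD)\ge1-2^{-t/2}$ for $t\ge1$.
3. A closed convex set of probability greater than $1-1/e$ contains the mean of $\pi$.
4. A convex body $S$ with centroid $c$ contains $c+(S-S)/(n+1)$.
5. If $\pi'\propto\exp(-e^\eta U)$ with $\eta>0$, then $\int(\pi')^2/\pi\le\exp(2n\min\{\eta^2,\eta\})$.

*Proof.* Items 2–4 follow from Borell's lemma [13], Grünbaum's inequality for log-concave densities [14], and the inclusion $c-S\subset n(S-c)$ [15], respectively.

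Write $Z(t)=\int_Xe^{-tU}$. For item 1, translate so that $\min U=U(0)=0$. Then $U(x/2)\le U(x)/2$, so $Z(1/2)\le2^nZ(1)$. Apply Markov's inequality to $e^{U/2}$.

Item 5 is the usual annealing estimate. The function $t^nZ(t)=\int_{tX}e^{-tU(y/t)}dy$ is log-concave by Prékopa–Leindler, because $tU(y/t)$ is jointly convex. Hence

$$\int\frac{(\pi')^2}{\pi}=\frac{Z(2e^\eta-1)Z(1)}{Z(e^\eta)^2}\le\left(\frac{e^{2\eta}}{2e^\eta-1}\right)^n .$$

The last fraction is at most $e^\eta$. For $\eta\le1$, it is also at most $1+e^{-\eta}(e^\eta-1)^2\le1+2\eta^2$. ∎

### B. Properties of Settled Pairs

We call $(\beta,\mu)$ *$J$-settled* if all $h_1,\dots,h_J\in\mathcal V$ satisfy, with $h_0=f$,

$$\int_X\max_{0\le j\le J}e^{-U_{h_j}}\le\frac65\int_X\min_{0\le j\le J}e^{-U_{h_j}}. \tag{5}$$

This property is preserved when $\mathcal V$ shrinks or $J$ decreases. At $\beta=1/6$ it holds for every $J$ and $\mu$, since $e^{1/6}<6/5$.

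**Lemma IV.2.** Suppose that $(\beta,\mu)$ is $1$-settled. For every $h\in\mathcal V$ and measurable $E$,
$$\frac56\le\frac{Z_h}{Z_f}\le\frac65,\qquad |\pi_h(E)-\pi_f(E)|\le\frac16 .$$
Moreover, $q(\mu)\le\bar q(\mu)\le q(\mu)+\tau$.

*Proof.* Both normalizing constants lie between the two integrals in (5), and $\int\min\{\pi_h,\pi_f\}\ge5/6$. This proves the first two claims.

Also $\int(e^{-U_f}-e^{-U_h})_+\le Z_f/6$, so
$$\pi_f(U_h>U_f+2)\le\frac1{6(1-e^{-2})}<0.2 .$$
By Lemma IV.1(1), the closed convex set $\{U_h\le\min U_f+8n\}$ has $\pi_f$-probability at least $0.7$. It therefore contains the mean $c$ of $\pi_f$. Since $c$ does not depend on $h$, we get $\bar f(c)+\mu g(c)\le q(\mu)+8n/\beta$. The inequality $q\le\bar q$ follows from $f\le\bar f$. ∎

### C. Average Accuracy Controls an Ensemble

The next lemma is the main step. The sampling law may miss a fraction $1/a$ of the true density, yet the conclusion holds for ensembles with far more than $a$ members.

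**Lemma IV.3.** Let $a$ be large and $J\le2a^{16}$. Let $U_0,\dots,U_J$ be continuous and convex on $X$, let $\pi\propto e^{-U_0}$, and let $\nu$ be a probability density on $X$. Suppose that a set $A\subset X$ satisfies $\pi(A)\ge1-1/a$ and

$$\nu(z)\ge a^{-32}\pi(x)\quad\text{whenever }x\in A,\ z\in X,\ z-x\in a^{-1/4}\operatorname{conv}(A-A). \tag{6}$$

If $\int|U_j-U_0|\,d\nu\le a^{-52}$ for all $j$, then
$$\int_X\max_je^{-U_j}\le\frac65\int_X\min_je^{-U_j}.$$

*Proof.* Add a common constant to the $U_j$ so that $\pi=e^{-U_0}$. Set
$$u_0=\min U_0,\qquad \underline U=\min_jU_j,\qquad Z=\int_Xe^{-\underline U}.$$

*Step 1: the good points.* The set $B=\{\max_j|U_j-U_0|>1/a\}$ has $\nu(B)\le2a^{-35}$ by Markov's inequality. Taking $z=x$ in (6) gives $\pi(A\cap B)\le2a^{-3}$. By Lemma IV.1(1), the set
$$A_0=(A\setminus B)\cap\{U_0\le u_0+a^{1/4}\}$$
has $\pi(A_0)\ge1-2/a\ge e^{-3/a}$. Therefore
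$$\int_{A_0}\min_je^{-U_j}\ge e^{-4/a}\ge0.99. \tag{7}$$
It remains to show that $Z\le1.02$. We first do so under the extra hypothesis $Z\le1.1$.

*Step 2: localization.* By (7), each normalized density $\pi_j\propto e^{-U_j}$ gives $A_0$ probability at least $0.9$. Thus $A_0$ meets $\{U_j\le\min U_j+6n\}$, and
$$\underline U\ge u_0-6n-1. \tag{8}$$
Fix $x_0\in A_0$, put $D=\operatorname{conv}(A-A)$, and let
$$Y=X\cap\big(x_0+\tfrac12a^{1/4}D\big).$$
Since $A_0\subset x_0+D$, Lemma IV.1(2) applies to each $\pi_j$ and gives
$$\int_{X\setminus Y}e^{-\underline U}\le1.1\,(J+1)\,2^{-a^{1/4}/4}\le0.01. \tag{9}$$

*Step 3: interpolation.* Let $\lambda=a^{-1/2}$. For $x\in A_0$ and $y\in Y$, put
$$z=(1-\lambda)x+\lambda y,\qquad \Pi=e^{-(1-\lambda)U_0(x)-\lambda\underline U(y)} .$$
Choose $j$ with $U_j(y)=\underline U(y)$. Since $x\notin B$, convexity of $U_j$ gives $\Pi\le e^{1/a}e^{-U_j(z)}$. Hence $\Pi\le e^{2/a}\pi(z)$ whenever $z\notin B$.

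In all cases, $z\in X$ and $z-x=\lambda(y-x)\in a^{-1/4}D$. By (8) and (6),
$$\Pi\le\pi(x)\,e^{\lambda(a^{1/4}+6n+1)}\le2\pi(x)\le2a^{32}\nu(z).$$
Consequently $\Pi\le H(z)$, where
$$H=e^{2/a}\pi+2a^{32}\nu\,\mathbf 1_B,\qquad \int H\le e^{2/a}+4a^{-3}\le e^{3/a}.$$
The Prékopa–Leindler inequality yields
$$\pi(A_0)^{1-\lambda}\Big(\int_Ye^{-\underline U}\Big)^\lambda\le e^{3/a}.$$
Thus $\int_Ye^{-\underline U}\le e^{6/\sqrt a}\le1.01$. With (9), this gives $Z\le1.02$.

*Step 4: removing the extra hypothesis.* For $s\in[0,1]$, the functions $(1-s)U_0+sU_j$ also satisfy the assumptions of the lemma. The corresponding integral $Z(s)$ is continuous and $Z(0)=1$. By Steps 1–3, it never lies in $(1.02,1.1]$. Hence $Z(1)\le1.02$. ∎

### D. One Refit Settles a Lower Temperature

Write $\pi_{\beta,\mu}$ for the density proportional to $e^{-\beta(f+\mu g)}$.

**Proposition IV.4.** Let $a,J,\eta$ be given by (4), with $a$ large and $|\Gamma|\le a$. Suppose that $(\beta,\mu')$ is $J$-settled for every $\mu'\in\Gamma$. Let $\mu$ be a price for which some $\mu'\in\Gamma$ satisfies

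$$\pi_{\beta,\mu}(E)\le e^2\,\pi_{\beta,\mu'}(E)^{1/2}\quad\text{for all measurable }E. \tag{10}$$

Then $(e^\eta\beta,\mu)$ is $J$-settled after Refit$(\Gamma)$.

*Proof.* Each list in Step 1 of Refit has fewer than $J$ members. Otherwise its first $J$ members would give
$$\int\max_je^{-U_{h_j}}>\Big(1+\frac{J-1}J\Big)Z_{h_1},$$
contradicting (5).

Consider the list for $\mu'$. Write $\pi^\circ=\pi_{\beta,\mu'}$ and $\pi_j=\pi_{h_j}$. The stopping condition applies to $f\in\mathcal V$, so
$$\pi^\circ\big(e^{-U_f}>2\max_je^{-U_{h_j}}\big)\le\frac{2Z_{h_1}}{JZ_f}\le\frac3J .$$
Outside this event, $\pi^\circ\le3\max_j\pi_j$ by Lemma IV.2.

Put $D_j=S_j-S_j$. Lemmas IV.1(1) and IV.2 give $\pi^\circ(c_j+D_j)\ge\pi^\circ(S_j)>2/3$. With $t=4\log_2J$, Lemma IV.1(2) shows that
$$A^\circ=\{\pi^\circ\le3\max_j\pi_j\}\cap\bigcap_j(c_j+tD_j)$$
has $\pi^\circ$-probability at least $1-4/J$.

Let $x\in A^\circ$ and $z=x+w\in X$, where $w\in a^{-1/4}\operatorname{conv}(A^\circ-A^\circ)$. Since $a$ is large, for every $j$ we have
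$$w\in2ta^{-1/4}D_j\subset\frac{\theta}{n+1}D_j .$$
By Lemma IV.1(4), the point $y_j=c_j+(1-\theta)w/\theta$ lies in $S_j$. Moreover,
$$(1-\theta)z+\theta c_j=(1-\theta)x+\theta y_j,$$
and $U_{h_j}$ at this point is at most $U_{h_j}(x)+6n\theta$. The normalizing constant of $\nu_j$ is at most $(1-\theta)^{-n}\le4/3$. Hence $\nu_j(z)\ge\frac34e^{-3/2}\pi_j(x)\ge\pi_j(x)/6$. The mixture has at most $aJ$ components, so
$$\nu(z)\ge\frac{\pi^\circ(x)}{18aJ}. \tag{11}$$

Now let $\pi=\pi_{e^\eta\beta,\mu}$. By (4), $n\min\{\eta^2,\eta\}=\ln a$. The Cauchy–Schwarz inequality, Lemma IV.1(5) and (10) give
$$\pi(E)\le a\,\pi_{\beta,\mu}(E)^{1/2}\le a^2\pi^\circ(E)^{1/4}. \tag{12}$$
Thus $\pi(X\setminus A^\circ)\le\sqrt2\,a^{-2}$. For $E=\{\pi>a^{14}\pi^\circ\}$ we have $\pi^\circ(E)\le a^{-14}\pi(E)$, so (12) also gives $\pi(E)\le a^{-2}$.

The set $A=A^\circ\setminus E$ therefore has $\pi(A)\ge1-1/a$. It satisfies (6), by (11) and $18aJ\cdot a^{14}\le a^{32}$.

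After the refit, every $h\in\mathcal V$ satisfies $\int|h-f|\,d\nu\le2\delta$. Since $e^\eta\le a$,
$$e^\eta\beta\int|h-f|\,d\nu\le2a^{-53}\le a^{-52}.$$
Lemma IV.3 now gives (5) at $(e^\eta\beta,\mu)$. ∎

### E. Few Prices Suffice

**Lemma IV.5.** Suppose that $(\beta,\mu)$ is $1$-settled for all $\mu\in I\subset[0,M]$, and that the agent's number $d$ in Algorithm 1 satisfies $d\le2\tau$. Then it has $O(n\ln(2+\beta M))$ knots, and every $\mu\in I$ satisfies (10) for some knot $\mu'$.

*Proof.* Let $\psi(\mu)=\ln Z_f$. The oscillation of $U_f$ is at most $2\beta M$. Shrinking $X$ toward a minimizer by the factor $1/(1+2\beta M)$ gives
$$-1-n\ln(1+2\beta M)\le\psi(\mu)+\beta q(\mu)-\ln\operatorname{vol}X\le0 .$$
By Lemma IV.2, $q$ exceeds its chord at the midpoint of $I$ by at most $d+\tau\le24n/\beta$. The function $\psi_h=\ln Z_h$ used to choose the knots differs from $\psi$ by at most $\ln(6/5)$. Thus the chord of $\psi_h$ exceeds $\psi_h$ at the midpoint by $O(n\ln(2+\beta M))$.

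This excess is concave and vanishes at the endpoints, so its maximum is at most twice its midpoint value. Take the endpoints, a maximizer, and on each side one point for each integer value of the excess. Between consecutive points, the excess varies by at most $1$. These points are an admissible set of knots, which proves the count.

Between consecutive knots $\mu',\mu''$, the function $\psi$ lies less than $2$ below its chord. Label them so that $\mu=(1-t)\mu'+t\mu''$ with $t\le1/2$. Then
$$\pi_{\beta,\mu}\le e^2\,\pi_{\beta,\mu'}^{1-t}\,\pi_{\beta,\mu''}^{t},$$
and Hölder's inequality gives (10). ∎

## V. Algorithm Analysis: Complexity Result

### A. Costs That Are Revealed Slowly

The lower bound uses a random cost that a learner can disclose one stage at a time. The following lemma is proved in the Appendix.

**Lemma V.1.**Ssume (3). There are an integer $k\ge0$ with $k+1=\Omega(K)$, random elements $\omega_1,\dots,\omega_{k+1}$, and convex $1$-Lipschitz functions $F_1,\dots,F_{k+1}$ from the unit ball to $[0,1]$ with the following properties. Each $F_t$ is determined by $\omega_1,\dots,\omega_t$. For $f=F_{k+1}$ and every $x$ in the ball:

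- **(a)** For $t\le k$, $\ \mathbb E[(f(x)-F_t(x))^2\mid\omega_1,\dots,\omega_{t-1}]\le\alpha_t\delta^2$, where the constants $\alpha_t$ sum to at most $1/8$.
- **(b)** $\mathbb P(f(x)\le\min f+2\varepsilon\mid\omega_1,\dots,\omega_k)\le1/8$.

### B. Main Theorem

**Theorem V.2.** Let $N,n,M\ge1$, let (3) hold, and let $K$ be given by (1). All implied constants below are absolute.

**(i)** Under Assumptions II.1–II.3, Algorithm 1 returns an $\varepsilon$-solution. Each agent makes $O(K)$ refits, and the loop has $O(\sqrt n\ln(1/\varepsilon))$ passes.

**(ii)** Suppose that an algorithm returns an $\varepsilon$-solution with probability at least $2/3$ on every such instance. Then, in the worst case, some agent makes $\Omega(K)$ refits. This includes centralized and randomized algorithms. It remains true for $1$-Lipschitz costs on unit balls and learners that return convex functions with root-mean-square error at most $\delta$.

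*Proof of (i).* We maintain two invariants:

- **(I1)** For every agent $i$ and every $\mu\in I$, the pair $(\beta_i,\mu)$ is $J_i$-settled.
- **(I2)** $\bar Q(\mu)\le f^\star$ for every $\mu\in[0,\infty)\setminus I$.

Initially, (I1) holds because $\beta_i=1/6$. Assumption II.2 gives $\bar Q(\mu)\le1-\mu/M$, which proves (I2).

By (I1), Lemma IV.2 and weak duality,
$$\max_I\bar Q\le f^\star+\bar\tau. \tag{13}$$
Every price removed in Step 1 therefore has $\bar Q(\mu)<f^\star$. Since the surrogates only decrease, (I2) is preserved.

An agent refits only when $\beta_i<32n/\varepsilon$, so that $a_i\ge(\varepsilon/(32n\delta))^{1/54}$. By (3), this number is large and exceeds the knot count in Lemma IV.5. Proposition IV.4 then preserves (I1), because $J_i$ does not increase with $\beta_i$.

*Termination.* The $d_i$ are nonnegative by concavity. Their average is at most $\bar\tau$, because $\bar Q$ varies by at most $\bar\tau$ on the updated interval. The agents that do not refit thus contribute at most $\varepsilon/4+\bar\tau/2\le3\bar\tau/4$ to $\bar\tau$. Every other agent multiplies its $\tau_i$ by $e^{-\eta_i}\le e^{-1/\sqrt n}$. Each pass therefore multiplies $\bar\tau$ by at most $1-1/(8\sqrt n)$. Initially $\bar\tau=48n$, which gives the bound on passes.

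*Accuracy.* At termination, (I2) and (13) give $\sup_{\mu\ge0}\bar Q(\mu)\le f^\star+\varepsilon$. By Slater's condition, this supremum is the optimal value of the surrogate problem. That value is attained, by compactness and lower semicontinuity. Since $f_i\le\bar f_i$, the output is an $\varepsilon$-solution.

*Number of refits.* Define the concave function
$$\Phi(s)=n\ln(\sqrt n+\sqrt s),\qquad \Phi'(s)=\frac n{2(\sqrt{ns}+s)},$$
so that $K-1=\Phi(\Lambda)-\Phi(L)$. For one agent, put $s=\ln(1/(\beta\delta))=54\ln a$. A refit decreases $s$ by
$$\eta\ge\frac{\sqrt{ns}+s}{108\,n},$$
and hence decreases $\Phi(s)$ by at least $1/216$.

Initially $s=\Lambda+\ln6$. Refits occur only while $s>L-u$, where $u=\ln(32n)\le\min\{\ell,L/2\}$. Concavity gives $\Phi(\Lambda+\ln6)-\Phi(\Lambda)\le K-1$ and
$$\Phi(L)-\Phi(L-u)\le u\,\Phi'(L/2)\le3u\,\Phi'(3L/2)\le3\big(\Phi(L+u)-\Phi(L)\big)\le3(K-1).$$
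The agent thus makes at most $1+1080(K-1)$ refits. ∎

*Proof of (ii).* Take $g_i=0$ and $b=N$, and draw the costs independently from Lemma V.1. At its $t$-th call, a learner returns its function $F_t$ if this answer has root-mean-square error at most $\delta$. Otherwise it returns the true cost.

Suppose that no agent makes more than $k$ refits. Fix one agent, and condition on the algorithm's randomness and on the random elements of the other agents. Consider the run in which this agent always receives $F_t$. Its $t$-th sampling law depends only on $\omega_1,\dots,\omega_{t-1}$, and its output depends only on $\omega_1,\dots,\omega_k$.

By (a), Fubini's theorem and Markov's inequality, this run differs from the real one with probability at most $1/8$. By (b), the real output is then within $2\varepsilon$ of the agent's minimum with probability at most $1/4$.

An $\varepsilon$-solution requires this event for at least half of the agents. By Markov's inequality, its probability is at most $1/2$. ∎

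### C. Several Coupling Constraints

Vector constraints can be handled with a more accurate learner. Let $g_i:X_i\to[0,1]^m$ have continuous convex components, and read Assumption II.2 componentwise. As in primal decomposition [2], [3], define
$$p_i(y)=\min_{x\in X_i}\big[f_i(x)+M\|(g_i(x)-y)_+\|_1\big],$$
and define $\bar p_i$ in the same way from $\bar f_i$.

**Proposition V.3.** Suppose that $\varepsilon\le1/(Cn)$ and $\delta\le(\varepsilon/(mM))^{3Cm}$. With $O(K)$ refits and no communication, each agent can construct $\bar f_i$ such that $p_i\le\bar p_i\le p_i+\varepsilon$ everywhere. Every optimal solution of the surrogate problem is an $\varepsilon$-solution.

*Proof.* Let $\Gamma$ be a grid in $[0,M]^m$ with spacing at most $\varepsilon/(4m)$ and at most $(6mM/\varepsilon)^m$ points. Starting from $\beta=1/6$, repeat Refit$(\Gamma)$ until $\tau\le\varepsilon/4$. At each call, $a$ is large and $|\Gamma|\le a$.

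Lemma IV.2 and Proposition IV.4 do not use that prices are scalar, and (10) is trivial for $\mu=\mu'$. All grid prices therefore stay settled. The refits are counted as in Theorem V.2.

Both $q_i$ and $\bar q_i$ are $1$-Lipschitz in $\|\cdot\|_1$, so $0\le\bar q_i-q_i\le\varepsilon$ on $[0,M]^m$. The first claim follows from the minimax identity
$$p_i(y)=\max_{\mu\in[0,M]^m}\big[q_i(\mu)-\mu^\top y\big].$$
The second follows by duality, because $\bar Q(\mu)\le1-\|\mu\|_1/M<0$ for the remaining prices $\mu\ge0$. ∎

In particular, every subgradient of $\bar p_i$ is an $\varepsilon$-subgradient of $p_i$. This is the property for which [3] assumes uniformly accurate cost estimates.

## VI. Learning from Noisy Samples

We now implement the learner. Suppose that each $f_i$ belongs to a known finite class $\mathcal F$ of $[0,1]$-valued functions. A sample at $x$ is an independent observation in $[0,1]$ with mean $f_i(x)$. A *batch* is a collection of sample points chosen before any of its observations is seen.

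**Corollary VI.1.** Let Assumptions II.1 and II.2 hold, and let $\varepsilon\le1/(Cn)$.

**(i)** For $0<\alpha\le1/2$, an $\varepsilon$-solution can be found with probability at least $1-\alpha$ using $O(\sqrt{n\ln(1/\varepsilon)})$ batches per agent, each of size
$$\big(n\ln(M/\varepsilon)\big)^{O(1)}\,\varepsilon^{-2}\ln(N|\mathcal F|/\alpha).$$

**(ii)** For every $\kappa\ge1$ there is $c_\kappa>0$ such that the following holds when $N=1$ and $\varepsilon\ge e^{-c_\kappa n}$. For some class with $\ln|\mathcal F|=O(\kappa n^2\ln(1/\varepsilon))$, any algorithm with batch size at most $\varepsilon^{-\kappa}$ and success probability at least $2/3$ needs $c_\kappa\sqrt{n\ln(1/\varepsilon)}$ batches.

*Proof.* (i) Fit by least squares over $\mathcal F$, using $s$ independent points drawn from $\nu$. The excess squared loss of $h\in\mathcal F$ has mean $v=\int(h-f_i)^2d\nu$, variance at most $4v$, and absolute value at most $1$. Bernstein's inequality and a union bound give
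$$\int(\hat f-f_i)^2d\nu=O\big(\ln(|\mathcal F|/\alpha')/s\big)$$
with probability at least $1-\alpha'$. Take the largest $\delta$ allowed by (3), and a union bound over the $O(NK)$ refits. Finally,
$$K-1\le\sqrt n\,(\sqrt\Lambda-\sqrt L)\le\sqrt{n\ell}.$$

(ii) Use Appendix A with $\delta=\varepsilon^{\kappa+1}$ and Bernoulli observations. For small $c_\kappa$ the construction applies, and $k+1=\Omega(\sqrt{n\ell/\kappa})$.

Consider $k$ batches, with batch $t$ answered according to $F_t$. By (14) and a union bound, with probability at least $7/8$ all sampled values agree with $f$ and the output has gap greater than $2\varepsilon$.

The cost has the form $f_0(V^\top x)$, where $f_0$ is fixed and $1$-Lipschitz and $V$ is orthogonal. Round $V$ to a $\delta$-net of the orthogonal group in operator norm, of size at most $(3/\delta)^{n^2}$. This gives the finite class. Rounding changes gaps by at most $2\delta\le\varepsilon$. It changes the law of the observations by at most $k\varepsilon^{-\kappa}\delta\le1/8$ in total variation. The success probability is thus at most $1/4$. ∎

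For convex costs with a polynomial-length description, this settles the noisy version of the parallel complexity question of [11], [12]. With polynomial batch sizes and in the stated range of $\varepsilon$, the number of rounds is $\Theta(\sqrt{n\ln(1/\varepsilon)})$.

## VII. Conclusions

For one coupling constraint and accuracies in the range (3), average accuracy on the sampled points suffices to optimize unknown convex costs. Formula (1) gives the optimal number of refits up to constants, for every network size. Three questions remain open: finding the smallest exponent $C$ in (3), obtaining a comparable tolerance with many coupling constraints, and selecting the ensemble efficiently for structured cost classes.

## Appendix: Proof of Lemma V.1

All norms here are Euclidean, and all functions are restricted to the unit ball.

### A. The Case $\Lambda\le n/5120$

This construction needs only $\delta\le\varepsilon\le1/(Cn)$. Set

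$$T=\sqrt{\frac n{80\Lambda}}\ge8,\qquad k=\Big\lfloor\frac{T\ell}{32}\Big\rfloor,\qquad r_t=T^{-1/2}\Big(1-\frac4T\Big)^{t-1}.$$

Then $k+1\le n/2$ and
$$r_{k+1}^2\ge T^{-1}e^{-16k/T}\ge\sqrt\varepsilon/T>2\varepsilon .$$
Also $K-1\le\ell\sqrt{n/\Lambda}$, so $k+1=\Omega(K)$.

Let $v_1,\dots,v_{k+1}$ be a uniformly random orthonormal family, and put $\omega_t=v_t$. Let $P_t$ project onto the orthogonal complement of $v_1,\dots,v_t$. For $1\le s\le t$, define

$$
\begin{aligned}
H_s(x)&=2r_s^2+r_s\langle v_s,x\rangle,\\
W_s^t(x)&=\max\big\{2\langle z,x\rangle-r_s^2:\ P_sz=z,\ \|z\|\le r_s,\ |\langle z,v_j\rangle|\le r_s/T\ \text{ for }s<j\le t\big\},\\
F_t(x)&=\max_{1\le s\le t}\max\{0,\,H_s(x),\,W_s^t(x)\}.
\end{aligned}
$$

The functions $F_t$ are convex, $1$-Lipschitz and $[0,1]$-valued. Let $f=F_{k+1}$.

The point $x^\star=-2\sum_jr_jv_j$ satisfies $\|x^\star\|^2\le Tr_1^2=1$ and $H_s(x^\star)=0$. Moreover,
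$$W_s^{k+1}(x^\star)\le\frac{4r_s}T\sum_{j>s}r_j-r_s^2\le0 .$$
Hence $\min f=0$.

We claim that, for every $x$ and $t\le k+1$,
$$\mathbb P\big(f(x)=F_t(x)\ge r_t^2\ \big|\ v_1,\dots,v_{t-1}\big)\ge1-n\delta^5. \tag{14}$$

Conditionally, each $v_j$ with $j\ge t$ is uniform on the unit sphere of a space of dimension at least $n/2$. The spherical cap bound [16] shows that
$$|\langle v_j,x\rangle|\le\|P_{t-1}x\|/(2T)$$
fails with probability at most $2e^{-n/(16T^2)}=2\delta^5$. Suppose that it holds for all $j\ge t$, and put $u=\|P_tx\|$. Then $\|P_{t-1}x\|\le2u$, so
$$|\langle v_j,x\rangle|\le u/T\qquad(j\ge t). \tag{15}$$

Note that $W_t^t(x)=2r_tu-r_t^2$. Four observations prove (14).

1. *The value is at least $r_t^2$.* If $u\ge r_t$, then $W_t^t(x)\ge r_t^2$. Otherwise $H_t(x)\ge r_t^2$.

2. *For $s\le t$, we have $W_s^{k+1}(x)=W_s^t(x)$.* Choose a maximizer $z$ for $W_s^t(x)$ with $P_tz$ a nonnegative multiple of $P_tx$. By (15), it also satisfies the constraints with $j>t$.

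3. *For $j>t$, we have $W_j^{k+1}(x)\le F_t(x)$.* Indeed, $W_j^{k+1}(x)\le2r_ju-r_j^2$. This is at most $W_t^t(x)$ if $u\ge r_t$, and at most $u^2\le r_t^2$ otherwise.

4. *For $j>t$, we have $H_j(x)\le F_t(x)$.* If $u\le3r_t$, then
$$H_t(x)-H_j(x)\ge2(r_t^2-r_j^2)-6r_t^2/T\ge0 .$$
If $u>3r_t$, then $W_t^t(x)\ge2r_t^2+r_tu\ge H_j(x)$.

Property (a) follows from (14) with $\alpha_t=n\delta^3$. Property (b) follows by taking $t=k+1$.

### B. The Case $\Lambda>n/5120$

Set
$$k=\Big\lfloor\frac n3\ln\frac{n+\Lambda-3}{n+L+4}\Big\rfloor .$$
By (3), $\ell\ge14$ and $L\ge4$. Hence
$$k+1\ge\frac n{12}\ln\Big(1+\frac\ell{n+L}\Big).$$
Since $\sqrt\Lambda\ge\sqrt n/72$, we also have
$$K-1=n\ln\Big(1+\frac{\ell}{(\sqrt n+\sqrt L)(\sqrt\Lambda+\sqrt L)}\Big)\le72\,n\ln\Big(1+\frac\ell{n+L}\Big).$$
Thus $k+1=\Omega(K)$.

Define $s_k=L+\ln32$ and, going backward,
$$s_{t-1}=s_t+\ln16+3s_t/n .$$
Then $n+s_{t-1}\le(1+3/n)(n+s_t)$, so $s_0\le\Lambda-3$. Put
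$$\Delta_t=\delta e^{s_t},\qquad \sigma_t=2^{-t-1},\qquad \rho_t=\Delta_t/\sigma_t .$$
These numbers satisfy
$$\Delta_0\le\tfrac1{16},\qquad \Delta_t\le\tfrac1{16}\Delta_{t-1},\qquad \Delta_k=32\varepsilon,\qquad \rho_t/\rho_{t-1}=\tfrac18e^{-3s_t/n}.$$

Let $c_0=0$, and draw $\omega_{t+1}=c_{t+1}$ uniformly from the ball $\mathbb B(c_t,\rho_t)$, for $0\le t\le k$. Define
$$G_t(x)=3\sum_{0\le j<t}\Delta_j+\sigma_t\|x-c_t\|,\qquad F_t=\max_{0\le s\le t}G_s,\qquad f=F_{k+1}.$$
The triangle inequality gives
$$3\Delta_t-\sigma_t\|x-c_t\|\le G_{t+1}(x)-G_t(x)\le\tfrac72\Delta_t-\tfrac12\sigma_t\|x-c_t\|. \tag{16}$$

The balls $\mathbb B(c_t,7\rho_t)$ are nested. By (16), $f-F_t$ vanishes outside $\mathbb B(c_t,7\rho_t)$ and lies in $[0,4\Delta_t]$. In particular, all $F_t$ take values in $[0,1]$. They are also convex and $1$-Lipschitz.

For fixed $x$ and $1\le t\le k$,
$$\mathbb E\big[(f(x)-F_t(x))^2\mid c_1,\dots,c_{t-1}\big]\le16\Delta_t^2\Big(\frac{7\rho_t}{\rho_{t-1}}\Big)^n\le16e^{-s_t}\delta^2 .$$
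The numbers $\alpha_t=16e^{-s_t}$ sum to at most $\delta/\varepsilon\le1/8$. This proves (a).

Finally, $\|c_{k+1}-c_t\|\le2\rho_t$ for $0\le t\le k$. Thus $c_{k+1}$ lies in the unit ball, and (16) gives $f(c_{k+1})=G_{k+1}(c_{k+1})$. It follows that
$$f(x)-\min f\ge\sigma_{k+1}\|x-c_{k+1}\| .$$
A gap of at most $2\varepsilon$ forces $\|x-c_{k+1}\|\le\rho_k/8$. This event has conditional probability at most $8^{-n}$, which proves (b). ∎

## References

[1] G. Notarstefano, I. Notarnicola, and A. Camisa, "Distributed optimization for smart cyber-physical networks," *Foundations and Trends in Systems and Control*, vol. 7, no. 3, 2019.

[2] A. Camisa, F. Farina, I. Notarnicola, and G. Notarstefano, "Distributed constraint-coupled optimization via primal decomposition over random time-varying graphs," arXiv:2010.14489, 2020.

[3] A. Camisa, A. Benevento, and G. Notarstefano, "Constraint-coupled optimization with unknown costs: A distributed primal decomposition approach," arXiv:2104.06341, 2021.

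[4] D. Simchi-Levi and Y. Xu, "Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability," *Mathematics of Operations Research*, vol. 47, no. 3, 2022.

[5] D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin, "The statistical complexity of interactive decision making," arXiv:2112.13487, 2021.

[6] S. Bubeck and R. Eldan, "Exploratory distributions for convex functions," *Mathematical Statistics and Learning*, vol. 1, 2018.

[7] T. Lattimore, "Improved regret for zeroth-order adversarial bandit convex optimisation," arXiv:2006.00475, 2020.

[8] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye, "Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity," arXiv:2208.03811, 2022.

[9] A. T. Kalai and S. Vempala, "Simulated annealing for convex optimization," *Mathematics of Operations Research*, vol. 31, no. 2, 2006.

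[10] A. Belloni, T. Liang, H. Narayanan, and A. Rakhlin, "Escaping the local minima via simulated annealing: Optimization of approximately convex functions," in *Conference on Learning Theory*, 2015.

[11] A. Nemirovski, "On parallel complexity of nonsmooth convex optimization," *Journal of Complexity*, vol. 10, no. 4, 1994.

[12] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford, "Complexity of highly parallel non-smooth convex optimization," arXiv:1906.10655, 2019.

[13] S. Brazitikos, A. Giannopoulos, P. Valettas, and B.-H. Vritsiou, *Geometry of Isotropic Convex Bodies*. American Mathematical Society, 2014.

[14] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures & Algorithms*, vol. 30, no. 3, 2007.

[15] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.

[16] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*. Cambridge University Press, 1997.
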